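# On cyclical slice sampling across first-order phase transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tempering by powering fails on high-dimensional mixtures with unequal variances, and the bias of cyclical MCMC on such mixtures has been attributed to powering itself. We show that, with slice sampling kernels, the temperature schedule alone can overcome this obstruction, with no Metropolis step in temperature, no importance weights and no adaptation. Our schedules alternate short hot phases with long phases at temperature zero.

Assuming exact uniform draws from the slices, we prove two results for general targets under volume growth conditions. Cycles of random length have an explicit limit, in which the free energy is tempered instead of the energy. Cycles of decreasing length reach the equilibrium energy, up to explicit tolerances, however many metastable phases there are.

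We apply these results to Gaussian mixtures in dimension $p$ with a fixed number of components and log-determinant gaps $O(p)$. Schedules depending only on $p$ sample them in total variation in $O(p^{4/3})$ steps in two cases: one weight is at least $1-\exp(-p^{3/4})$, or the weights are equal and the gaps are of order $p$. For concentric spherical mixtures and an isotropic start, slice sampling along random lines suffices. With the same kernels, simulated and parallel tempering mix exponentially slowly on two-component instances. Unequal weights of comparable size are not recovered, and we prove that no polynomial-length schedule fixed in advance recovers the weights of all targets.

## 1. INTRODUCTION

Tempering is the standard tool for sampling multimodal distributions. Simulated tempering (ST) and parallel tempering (PT) move along the powers $\Pi^\beta$ of the target and correct each change of temperature by a Metropolis step. Cyclical MCMC (Zhang et al., 2020) drops the correction and follows a schedule fixed in advance. Wang, Liu, Smith and Atchadé (2024) analyzed this algorithm, and found by simulation that it gives too much weight to the wider components of a Gaussian mixture. They traced the bias to powering, and asked how to repair it without losing the simplicity of the method.

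In high dimension, unequal variances create a first-order phase transition, which makes ST and PT exponentially slow for every temperature ladder (Woodard et al., 2009; see also Bhatnagar and Randall, 2016). The known remedies supply or learn extra information.

- Weight-preserving tempering (Tawn et al., 2020) and diffusion paths (Chen et al., 2026) replace powering by another path.
- Multicanonical and well-tempered methods learn a bias function of the energy (Berg and Neuhaus, 1992; Bonomi and Parrinello, 2010).
- Nested sampling estimates the volumes of the sublevel sets and reweights its output (Skilling, 2006).
- For annealing without correction, He et al. (2026) obtain polynomial bounds for the mean-field Potts model by choosing the direction of annealing according to the side of the transition on which the target lies. For mixtures of phases they supply the weights as an input.

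We show that, when the kernels are slice samplers, a schedule fixed in advance can select the correct phase by itself. The reason is that a slice sampler changes two quantities at known rates. When it is hot, it gains energy at a rate that hardly depends on the target. At temperature zero, it loses log-volume at a rate that does not depend on the target at all. A cycle that adds as much energy as it removes log-volume therefore compares free energies without estimating them.

We use this in two ways. Cycles of random length temper the free energy exactly, which removes the preference for wide modes (Theorem 3). Cycles of decreasing length locate the global minimum of the free energy, up to a tolerance in temperature (Theorem 4). To our knowledge, no target-independent temperature schedule was known to have either property. Both theorems assume exact draws from the slices. Theorem 6 gives total variation guarantees for Gaussian mixtures, and covers a practical local kernel when the mixture is concentric and spherical.

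Section 2 explains the obstruction and Section 3 defines the algorithms. The results are stated in Section 4. The proofs are in Sections 6 to 8 and in the appendix.

## 2. MOTIVATION: FREE ENERGY

Let $\Pi(\theta)=e^{-\mathcal E(\theta)}/Z$ be a density on $\Theta\subseteq\mathbb R^p$. Our algorithms are unchanged when a constant is added to $\mathcal E$, so we assume throughout that $\inf\mathcal E=0$. For $h>0$ define
$$
V(h)=\operatorname{vol}\{\mathcal E\le h\},\qquad S(h)=\log V(h),\qquad F(h)=h-S(h).
$$
We call $F$ the free energy. Let $\mathsf U_h$ be the uniform distribution on the slice $\{\mathcal E\le h\}$. Then
$$
\Pi=\frac1Z\int_0^\infty e^{-F(h)}\,\mathsf U_h\,dh. \tag{1}
$$
The wells of $F$ are the phases of the target. A narrow mode and a wide mode of equal mass give two wells of about equal depth, whose positions differ by an amount of order $p$.

Powering replaces $F(h)$ by $F(h)-(1-\beta)h$. This tilts the free energy and changes the odds between the two wells by a factor exponential in $p$. One would prefer to replace $F$ by $F/M$ for some large $M$, which lowers the barrier and keeps equal wells equal. This appears to require knowledge of $V$, but a suitable schedule does it automatically.

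## 3. TWO-SIDED CYCLICAL SAMPLING

The **slice kernel** at temperature $T\ge0$ (Neal, 2003) moves from $\theta$ to $\theta'$ by
$$
h=\mathcal E(\theta)+T\xi,\qquad \xi\sim\mathrm{Exp}(1),\qquad \theta'\sim \mathsf U_h .
$$
We call $h$ the height of the step. The **line kernel** uses the same height, draws a uniformly oriented line through $\theta$, and takes $\theta'$ uniformly on the intersection of that line with the slice.

For $T>0$, both kernels are reversible with respect to $e^{-\mathcal E/T}$. Running them along a prescribed sequence $T_1,T_2,\dots$ is therefore cyclical MCMC with ordinary powering. Unlike Wang et al. (2024), we let the cycle lengths vary and let the temperature go below one, down to zero. We write $\nu$ for the law of the final state.

**Algorithm 1 (random cycles).** Choose $M\ge1$ and $K\ge1$.

1. Set $T_1=M$. For $j\ge2$, independently set $T_j=M$ with probability $1/M$, and $T_j=0$ otherwise.
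2. Run the slice kernel along this schedule, and stop just after the $K$-th step at temperature $M$.

**Algorithm 2 (damped cycles).** Choose $B,\kappa\ge1$, $\lambda\in(0,1/2]$ and $\eta\in(0,1)$. Put
$$
T_*=\Big\lceil \frac{30\kappa}{\lambda}\Big\rceil,\qquad 
n_*=\Big\lceil \frac{400}{\lambda^2}\log\frac{4800}{\lambda^2\eta}\Big\rceil,\qquad Q_*=T_*n_*,
$$
and suppose that $Q_*\le 3B$.

1. Define $n_K=n_*$ and $n_{k-1}=\lfloor(1+\lambda/5)n_k\rfloor$, where $K$ is the smallest integer for which $T_*n_1\ge3B$. Put $Q_k=T_*n_k$.
2. For $k=1,\dots,K$, take $Q_k$ slice steps at temperature $0$ (the cold leg), followed by $n_k$ slice steps at temperature $T_*$ (the hot leg).

**Remark 1.** The mean temperature is one in Algorithm 1, apart from the first step, and nearly one in Algorithm 2. If $V$ is continuous, then $V(\mathcal E(\theta'))/V(h)$ is uniform on $(0,1)$. Every slice step therefore satisfies
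$$
S(\mathcal E(\theta'))=S\big(\mathcal E(\theta)+T\xi\big)-\xi', \tag{2}
$$
where $\xi,\xi'$ are independent $\mathrm{Exp}(1)$ variables, independent of the past.

This reduction to one dimension, and its monotonicity, go back to Roberts and Rosenthal (1999). At $T=0$, identity (2) is the basis of nested sampling (Skilling, 2006). Oscillations of decreasing size have been used as optimization heuristics by Möbius et al. (1997) and Zaránd et al. (2002). $\square$

### 3.1. A toy example

Let $\Pi=\frac12\mathbf N(0,I_p)+\frac12\mathbf N(0,vI_p)$ with $v>1$. The height in (1) is then approximately an equal mixture of two translates of a $\mathrm{Gamma}(p/2+1)$ law, at distance $\frac p2\log v$ from each other.

A schedule with all $T_j\ge1$ that starts in the wide component stays there for an exponentially long time (Proposition 9). Algorithm 1 raises the density of the height to the power $1/M$. When $M$ is slightly smaller than $p$, the two bumps remain distinct and of equal mass, but the barrier between them is easy to cross. A short final run at $T=1$ then restores the shape of each component (Theorem 6).

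## 4. THEORETICAL RESULTS

We write $\|\mu-\mu'\|_{\rm tv}=\sup_A|\mu(A)-\mu'(A)|$. The first assumption says that the relevant energies are $O(B)$.

**H1.** *The function $V$ is finite and continuous on $\mathbb R$, and positive on $(0,\infty)$. For some $B\ge1$ and all $h>0$, we have $S(h)\le S(B)+h/2$.*

The second excludes long gaps in the range of the energy.

**H2.** *For some $\kappa\ge1$ and all $0<h\le h'\le8B$, we have $h'-h\le\kappa\,\big(1+S(h')-S(h)\big)$.*

Both assumptions allow many phases, separated by barriers of order $B$.

**Proposition 2.** *Let $\Theta=\mathbb R^p$ and $a\ge2$.*

*(a) Suppose that $\mathcal E$ is $C^1$, its level sets have measure zero, and for a minimizer $\theta_\star$,*
$$
\mathcal E(\theta)\ge a^{-1}|\theta-\theta_\star|^2-ap,\qquad |\nabla\mathcal E(\theta)|\le a|\theta-\theta_\star|. \tag{3}
$$
*Then H1 and H2 hold with $B=2ap$ and $\kappa=17a^3$.*

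*(b) Suppose that $\log d\le p$ and*
$$
\Pi=\sum_{i=1}^d w_if_i,\qquad f_i=\mathbf N(\mu_i,\Sigma_i),\qquad |\log\det\Sigma_i-\log\det\Sigma_j|\le ap. \tag{4}
$$
*Then H1 and H2 hold for every $B\ge(a+3)p$, with $\kappa=(1+16B/p)(1+\log d)$.*

*Proof.* See Appendix A. $\square$

### 4.1. Random cycles

Let $\rho_M$ be the probability density proportional to $e^{-F(h)/M}$, and put
$$
\Pi^{[M]}=\int_0^\infty\rho_M(h)\,\mathsf U_h\,dh .
$$
By (1), $\Pi^{[1]}=\Pi$.

**Theorem 3.** *Assume H1 and $\mathcal E(\theta^{(0)})\le B$. In Algorithm 1, the heights of the steps at temperature $M$ form a Markov chain that is reversible with respect to $\rho_M$. If $\eta\in(0,1)$ and*
$$
K\ge1+36\,e^{4B/M}\eta^{-2}\log(1/\eta),
$$
*then $\|\nu-\Pi^{[M]}\|_{\rm tv}\le2\eta$. Moreover, for every measurable $A$,*
$$
\nu(A)\le4\eta+(2B+2)\Big(\frac{4B/M+2\log(6/\eta)}{\eta}\Big)^{M}\,\Pi(A). \tag{5}
$$

*Proof.* See Section 6. $\square$

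The law $\Pi^{[M]}$ is a slice version of the well-tempered ensemble of Bonomi and Parrinello (2010). They reach it by learning a bias potential. Here it is produced by independent random temperatures.

### 4.2. Damped cycles

For $T\in[1/2,3/2]$, let $h(T)$ be any global minimizer of $h-TS(h)$. This is the most likely height at equilibrium at temperature $T$. It is nondecreasing in $T$ and jumps at first-order transitions. The next theorem is our main general result.

**Theorem 4.** *Assume H1, H2 and $0<\mathcal E(\theta^{(0)})\le B$. Algorithm 2 takes at most $70B/\lambda$ steps. With probability at least $1-\eta$, its final energy and its final height both lie in*
$$
\big[\,h(1-\lambda),\;h(1+\lambda)+2Q_*\,\big]. \tag{6}
$$
*Moreover, for every measurable $A$,*
$$
\nu(A)\le\eta+(2B+2)\exp\big\{2[h(1+\lambda)-h(1-\lambda)]+2Q_*\big\}\,\Pi(A). \tag{7}
$$

*Proof.* See Section 7. $\square$

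**Remark 5.** No barrier height appears in the theorem. For the targets of Proposition 2(a), with $a$, $\lambda$ and $\eta$ fixed, the algorithm takes $O(p)$ steps and $Q_*$ does not depend on $p$.

Suppose in addition that $p^{-1}\log\int e^{-\beta\mathcal E}$ converges, for $\beta$ near $1$, to a function that is differentiable at $1$. This says that the target is not exactly at a first-order transition. The logarithm differs by $O(\log p)$ from the convex function $\max_h[S(h)-\beta h]$, which has $-h(1/\beta)$ as a subgradient. With $\lambda=p^{-1/4}$ and $\eta=1/p$, the exponent in (7) is therefore $o(p)$. Every set of target probability $e^{-cp}$ then has output probability $o(1)$, whatever transitions occur at other temperatures.

If each draw is only within $\delta$ of $\mathsf U_h$ in total variation, the error bounds of Theorems 3 and 4 increase by at most $\delta$ times the expected number of steps. For convex slices this is the classical problem of sampling a convex body (Lovász and Vempala, 2006). $\square$

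### 4.3. Mixtures with unequal variances

We now fix parameters that depend only on $p$. The exponents are not optimized.

- The **damped schedule** is Algorithm 2 with $B=p\log p$, $\kappa=p^{0.01}$, $\lambda=p^{-0.26}$ and $\eta=\exp(-p^{0.01})$. Thus $T_*\asymp p^{0.27}$, $n_*\asymp p^{0.53}$ and $Q_*\asymp p^{0.8}$.
- The **random schedule** is Algorithm 1 with $M=p/\sqrt{\log p}$ and $K=\lceil\exp((\log p)^{2/3})\rceil$.

For the line kernel, a cold leg of size $Q$ means $\lceil3Q\rceil$ steps at temperature $0$. A hot leg of size $Q$ means $\lceil3Q/T_*\rceil$ steps at temperature $T_*$. Its damped schedule uses legs of the same sizes $Q_k$ as above. Its random schedule uses $K$ hot legs separated by $K-1$ cold legs, with independent exponential sizes of mean $M$.

In all cases we finish with $\lceil10p\log p\rceil$ steps at $T=1$. The damped schedules have $O(p^{4/3})$ steps. The random schedules have $p^{1+o(1)}$ steps in expectation.

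**Theorem 6.** *Fix $d$, $a\ge2$ and $b>0$. Consider mixtures of the form (4) with $p\to\infty$, and starting points with $0<\mathcal E(\theta^{(0)})\le ap$. The following hold for the slice kernel.*

*(a) If $w_1\ge1-\exp(-p^{3/4})$, the damped schedule gives $\|\nu-\Pi\|_{\rm tv}\to0$.*

*(b) If $|\log\det\Sigma_i-\log\det\Sigma_j|\ge bp$ for all $i\ne j$, and $\min_iw_i\ge e^{-aM}$, the random schedule gives*
$$
\Big\|\nu-\frac{\sum_iw_i^{1/M}f_i}{\sum_iw_i^{1/M}}\Big\|_{\rm tv}\to0 .
$$
*In particular, $\|\nu-\Pi\|_{\rm tv}\to0$ when the weights are equal.*

*If $\mu_i=\mu$ and $\Sigma_i=v_iI_p$ for all $i$, then (a) and (b) also hold for the line kernel, as statements about the law of $|\theta-\mu|$. They hold for the law of $\theta$ when the initial law is rotation invariant about $\mu$.*

*Proof.* See Section 8. $\square$

**Remark 7.** The limiting weights in (b) do not involve the covariances, so the preference for flat modes has disappeared. In (a), the dominant component may be the narrowest, the widest or any other. When the means are far apart, the exact slice kernel is a strong oracle, since merely finding a narrow component can require exponentially many evaluations (Ge et al., 2018). The line kernel on a concentric mixture needs only one-dimensional root finding. $\square$

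### 4.4. Kernels with momentum

The mechanism is not special to slice sampling. Add a momentum $u\in\mathbb R^p$, and let $H=\mathcal E(\theta)+|u|^2/2$. Let $R$ redraw $(\theta,u)$ from Lebesgue measure conditioned on the current value of $H$. This idealizes a long run of Hamiltonian dynamics with random rotations of the momentum.

A cold leg of size $Q$ now repeats the following $Q/\gamma$ times: apply $R$, then the friction $u\mapsto e^{-\gamma/p}u$. A hot leg of size $Q$ is the single move $u\mapsto u+\sqrt{2Q/p}\,\zeta$, with $\zeta\sim\mathbf N(0,I_p)$. These are the zero-temperature and infinite-temperature limits of partial momentum refreshment (Horowitz, 1991). Rotskoff and Vanden-Eijnden (2019) used the known volume contraction of friction to construct importance weights. No weights are needed here.

**Theorem 8.** *Assume (3) and $p\ge6$. Put $B=4ap$, and define $S$ and $h(T)$ with $H$ in place of $\mathcal E$. There is a constant $C=C(a)$ with the following property. Let $\lambda\in(0,1/2]$, $\eta\in(0,1)$, $1/\gamma=\lceil C/\lambda\rceil$, and*
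$$
Q_*=\big\lceil C\lambda^{-2}\log(C/(\lambda\eta))\big\rceil\le3B.
$$
*Define $Q_K=Q_*$ and $Q_{k-1}=\lfloor(1+\lambda/5)Q_k\rfloor$, with $K$ minimal such that $Q_1\ge3B$. From a state with $p/4\le H\le B$, run a cold leg and then a hot leg of size $Q_k$, for $k=1,\dots,K$. This uses $O(p/\lambda^2)$ applications of $R$, and the final value of $H$ lies in (6) with probability at least $1-\eta$.*

*Proof.* See Appendix C. $\square$

We make no claim about the time needed to approximate $R$ by local dynamics. It can be large for strong transitions.

### 4.5. Lower bounds

The next result shows that the gain in Theorem 6 comes from the schedule, since the same kernels do not help the usual methods. Part (a) adapts the bottleneck argument of Woodard et al. (2009).

**Proposition 9.** *Let $\Pi=w\mathbf N(0,I_p)+(1-w)\mathbf N(0,vI_p)$, with $v>1$ fixed and $\min(w,1-w)\ge e^{-o(p)}$. Let $A=\{|\theta|^2\le p\,v\log v/(v-1)\}$. There is $c>0$ such that the following hold for either kernel and all large $p$.*

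*(a) ST and PT have spectral gap at most $e^{-cp}$ on every ladder of $e^{o(p)}$ temperatures in $(0,\infty)$ that contains $1$. For ST we assume that temperature $1$ has stationary probability at least $e^{-o(p)}$.*

*(b) If all $T_j\ge1$, the chain started from $\Pi(\cdot\mid A^c)$ enters $A$ within $e^{cp}$ steps with probability at most $e^{-cp}$. If all $T_j\le1$, the same holds with $A$ and $A^c$ exchanged.*

Under H1 alone, there is also a limit to what any schedule can do.

**Proposition 10.** *Let $B\ge1$ and $L\ge20$. Fix a starting point in $(0,1)^p$ and a schedule of $L$ temperatures, possibly random, chosen independently of the target and of the chain. There are a target on $(0,1)^p$, satisfying H1 and $\mathcal E\le B$, and a set $A$ such that the slice kernel gives*
$$
\nu(A)\ge\frac15,\qquad \Pi(A)\le3\exp\Big(-\frac{B}{16\log L}\Big).
$$

*Proof of Propositions 9 and 10.* See Appendix D. $\square$

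For comparison, fix $\eta$, let $L$ be polynomial in $B$ with $L\ge B^3$, and take $M=8B/\log L$. For large $B$, Algorithm 1 then achieves (5) within $L$ expected steps, with a factor $\exp\{O(B\log\log L/\log L)\}$. Its exponent is thus optimal under H1 up to a factor $\log\log L$.

## 5. CONCLUDING REMARKS

With slice kernels, powering can cross first-order transitions under a schedule that never looks at the chain. The schedule has to visit both sides of the target temperature, and ours do so in a way that balances energy gained against log-volume lost.

The results have three limitations. First, unequal weights of comparable size are not recovered: Theorem 6(b) gives such components equal weight. Nested sampling can estimate these weights from the same slice draws, at the price of reweighting. Second, the general theorems assume exact or accurate draws from slices or energy shells, and we remove this assumption only for concentric spherical mixtures. Third, we prove nothing for overdamped Langevin kernels or stochastic gradients. The most useful next step would be to extend Theorem 8 to stochastic gradient Hamiltonian dynamics under a verifiable mixing condition.

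## 6. Proof of Theorem 3

We start with two bounds that are also used later. Let $F_*=\min F$. By H1, $F(h)\ge F(B)+h/2-B$. Splitting the integral $Z=\int e^{-F}$ at $2B$ gives $Z\le(2B+2)e^{-F_*}$. The density of $\mathsf U_h$ with respect to $\Pi$ is at most $Ze^{F(h)}$. Hence
$$
\mathsf U_h(A)\le(2B+2)\,e^{F(h)-F_*}\,\Pi(A). \tag{8}
$$
Next let $Z_M=\int e^{-F/M}$. Since $S$ is nondecreasing and H1 holds, for every $h>0$,
$$
Me^{-F(h)/M}\le Z_M\le2Me^{S(B)/M}. \tag{9}
$$

**Reversibility.** Let $h_k$ be the height of the $k$-th hot step, and let $E_k$ be the energy just before the next hot step. By (2), $S(h_k)-S(E_k)$ is a sum of independent $\mathrm{Exp}(1)$ variables. The number of terms is geometric on $\{1,2,\dots\}$ with mean $M$, so the sum is exponential with mean $M$. Therefore
$$
\mathbb P(E_k\le t\mid h_k)=\big(V(t)/V(h_k)\big)^{1/M}\quad(t\le h_k),\qquad h_{k+1}=E_k+M\xi. \tag{10}
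$$
These are the two conditional laws of the finite measure
$$
\mathbf 1\{t\le h\}\,e^{-h/M}\,dh\;d\big(V^{1/M}\big)(t),
$$
whose $h$-marginal is $e^{-F(h)/M}dh$. Thus $(h_k)$ is a marginal chain of a two-stage Gibbs sampler, and it is reversible with respect to $\rho_M$. By (10), it is also stochastically monotone.

**Tails.** From (9) and H1,
$$
\rho_M((x,\infty))\le2e^{(B-x/2)/M},\qquad \rho_M(h)\ge\frac{e^{-h/M}}{2M}\quad(h\ge B).
$$
The first height is stochastically smaller than $B+M\xi$, whose density is at most $2e^{B/M}\rho_M$. Monotonicity and invariance give, for every $k$,
$$
\mathbb P(h_k>x)\le4e^{(2B-x/2)/M}. \tag{11}
$$

**Coupling.** Put $x=4B+2M\log(6/\eta)$, and run a stationary copy $(\bar h_k)$. For each $k$, the tail bounds give $\mathbb P(\max(h_k,\bar h_k)>x)\le\eta$.

From any height at most $x$, the next height has density at least $M^{-1}e^{-h/M}$ on $(x,\infty)$. When both chains are at most $x$, we can therefore make them meet at the next step with probability
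$$
\alpha=e^{-x/M}=e^{-4B/M}\eta^2/36.
$$
If $q_k$ is the probability that they have not met by time $k$, then $q_{k+1}\le q_k-\alpha(q_k-\eta)$. Hence $q_K\le\eta+(1-\alpha)^{K-1}\le2\eta$. Given $h_K$, the final state has law $\mathsf U_{h_K}$. This proves the total variation bound.

Finally, let $y=M\log(x/(M\eta))$. By (9), the set $\{h\le x:F(h)>F_*+y\}$ has $\rho_M$-probability at most $(x/M)e^{-y/M}=\eta$. So $F(h_K)\le F_*+y$ with probability at least $1-4\eta$, and (8) gives (5). $\square$

## 7. Proof of Theorem 4

Let $T\in[1/2,3/2]$. Under H1, the function $h-TS(h)$ is continuous and tends to infinity at both ends of $(0,\infty)$, so $h(T)$ exists. Comparing its values at $h(T)$ and at $B$ gives
$$
h(T)\le\frac{B}{1-T/2},\qquad S(h(T))\ge S(B)-B/T. \tag{12}
$$
Write $h_\pm=h(1\pm\lambda)$ and $\epsilon=\lambda/5$. Then $h_-\le2B$ and $h_+\le4B$. By minimality,
$$
(1\pm\lambda)\,\big[S(h)-S(h_\pm)\big]\le h-h_\pm\qquad\text{for all }h>0. \tag{13}
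$$

The following deterministic lemma is the core of the argument. In it, $x_k$ and $y_k$ stand for the energies after the $k$-th cold leg and the $k$-th hot leg.

**Lemma 11.** *Assume H1. Let $Q_1\ge3B$ and $Q_k\le(1+\epsilon)Q_{k+1}$. Let $y_0\le B$ and $x_1,y_1,x_2,\dots$ be positive numbers such that*
$$
|S(y_{k-1})-S(x_k)-Q_k|\le\epsilon Q_k, \tag{C}
$$
$$
|y_k-x_k-Q_k|\le\epsilon Q_k. \tag{H}
$$
*Then $x_k\le h_+$ and $y_k\ge h_-$ for all $k\ge1$. Each conclusion uses only the legs completed up to that point.*

*Proof.* By (12), $S(x_1)\le S(B)-2.7B<S(h_+)$, so $x_1\le h_+$. Also $y_1\ge2.7B\ge h_-$.

Suppose that $x_k\le h_+$. By (H), $y_k-h_+\le(1+\epsilon)Q_k$. Then (13) and (C) give
$$
S(x_{k+1})\le S(h_+)+\frac{1+\epsilon}{1+\lambda}\,Q_k-(1-\epsilon)Q_{k+1}<S(h_+),
$$
because $(1+\epsilon)^2<(1+5\epsilon)(1-\epsilon)$. Hence $x_{k+1}\le h_+$.

Suppose that $y_k\ge h_-$. By (C), $S(x_{k+1})-S(h_-)\ge-(1+\epsilon)Q_{k+1}$. Then (13) and (H) give
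$$
y_{k+1}\ge h_--(1-\lambda)(1+\epsilon)Q_{k+1}+(1-\epsilon)Q_{k+1}\ge h_-. \qquad\square
$$

**The legs of Algorithm 2.** A sum of $n$ independent $\mathrm{Exp}(1)$ variables differs from $n$ by more than $tn$ with probability at most $2e^{-nt^2/4}$, for $0<t\le1$. Using the variables in (2), call cycle $k$ good if
$$
\Big|\sum_{\rm cold}\xi'-Q_k\Big|\le\epsilon Q_k,\qquad
\Big|\sum_{\rm hot}\xi-n_k\Big|\le\frac{\epsilon n_k}2,\qquad
\sum_{\rm hot}\xi'\le2n_k .
$$
The $n_k$ are distinct integers. So all cycles are good, except with probability at most
$$
\sum_{n\ge n_*}6e^{-n\lambda^2/400}\le4800\lambda^{-2}e^{-n_*\lambda^2/400}\le\eta .
$$

Suppose that all cycles are good. Then (C) holds by (2). We check (H) by induction on $k$. The earlier legs and Lemma 11 give $x_k\le h_+\le4B$. Since $Q_k\le Q_1\le3.3B$, every height in the $k$-th hot leg is at most
$$
x_k+(1+\epsilon/2)Q_k\le8B.
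$$
By H2, each hot step ends at most $\kappa(1+\xi')$ below its height. The total loss over the leg is at most $3\kappa n_k\le\epsilon Q_k/2$. The total gain $T_*\sum\xi$ is within $\epsilon Q_k/2$ of $Q_k$. This proves (H).

**Conclusion.** The final height $h$ satisfies
$$
h_-\le y_K\le h\le x_K+(1+\epsilon/2)Q_*\le h_++2Q_*,
$$
which is (6).

Since $h_-$ minimizes $F(h)+\frac{\lambda}{1-\lambda}h$, and $h_-\le h(1)\le h_+$, we have $F(h_-)\le F_*+h_+-h_-$. Since $S$ is nondecreasing, $F(h)\le F(h_-)+h-h_-$ for $h\ge h_-$. Given its height $h$, the final state has law $\mathsf U_h$, so (8) gives (7).

Finally, $n_{k-1}\ge(1+\epsilon/2)n_k$. The number of steps is therefore at most $2Q_1(1+2/\epsilon)\le70B/\lambda$. $\square$

## 8. Proof of Theorem 6

Constants in this section may depend on $a$, $b$ and $d$, and $p$ is large. Define $\mathcal E_i$ by $e^{-\mathcal E_i}=Zw_if_i$. Put $e_i=\min\mathcal E_i$ and $V_i(h)=\operatorname{vol}\{\mathcal E_i\le h\}$. Let $g$ be the $\mathrm{Gamma}(p/2+1)$ density. The volume formula for an ellipsoid gives
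$$
e^{-h}V_i(h)=Zw_i\,g(h-e_i).
$$
Since $\min_i\mathcal E_i-\log d\le\mathcal E\le\min_i\mathcal E_i$,
$$
\max_iV_i(h)\le V(h)\le\sum_iV_i(h+\log d). \tag{14}
$$
We also use the elementary bounds
$$
\tfrac14\min\big(x^2/p,|x|\big)\le\log\frac{g(p/2)}{g(p/2+x)}\le\frac{2x^2}p, \tag{15}
$$
where the upper bound requires $|x|\le p/4$.

For the line kernel, write $\mathcal E(\theta)=\phi(s)$ with $s=|\theta-\mu|^2$. The function $\phi$ is increasing and concave, with $\phi(0)=0$ and $\sup\phi'/\inf\phi'\le e^a$. The slice is a ball of squared radius $s^+=\phi^{-1}(\phi(s)+T\xi)$. The random line passes at squared distance $(1-Y)s$ from $\mu$, where $Y\sim\mathrm{Beta}(\frac12,\frac{p-1}2)$. Hence one step gives
$$
s'=s+U^2(s^+-s)-(1-U^2)Ys, \tag{16}
$$
with $U$ uniform on $(0,1)$ and $U,Y,\xi$ independent.

### 8.1. Two lemmas

**Lemma 12.** *Let $\ell=\log^2p$. Consider a leg of the line kernel with $n$ steps, whose size $Q$ and initial energy are at most $p\ell$. Except with probability smaller than any power of $1/p$:*

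- *a cold leg lowers $S$ by $Q+O(\ell\sqrt n)$;*
- *a hot leg raises the energy by $Q+O\big(\ell^3(T_*\sqrt n+n)\big)$.*

*Proof.* See Appendix B. $\square$

**Lemma 13.** *Let $p^{2/3}\le W=o(p)$ and $\ell_0=10\log p+\log d$. Fix $i$, and suppose that*
$$
w_j\,g(h+\ell_0-e_j)\le p^{-30}w_i\,g(h-e_i)\quad\text{whenever } j\ne i\text{ and }|h-e_i-p/2|\le3W. \tag{17}
$$
*Let $|h_0-e_i-p/2|\le W$. Start the slice kernel from $\mathsf U_{h_0}$, or the line kernel from a point of energy $h_0$. After $\lceil10p\log p\rceil$ steps at $T=1$, the law of the state is within $o(1)$ of $f_i$ in total variation, uniformly in $h_0$. For the line kernel this refers to the law of the radius.*

*Proof.* We first treat the target $f_i$ alone. Let $r$ be the height minus $e_i$ for the slice kernel, and $\mathcal E_i(\theta)-e_i$ for the line kernel. One step has the form $r'=Ar+D\xi$, where, respectively,
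$$
(A,D)=(U^{2/p},\,1)\qquad\text{or}\qquad(A,D)=\big(1-(1-U^2)Y,\;U^2\big).
$$
In both cases $0\le A\le1$ and $\mathbb EA\le1-2/(3p)$. The stationary laws are $\mathrm{Gamma}(p/2+1)$ and $\mathrm{Gamma}(p/2)$.

Drive a stationary copy with the same variables. The distance between the two copies never increases. With probability $1-o(1)$, the stationary copy stays within $\sqrt p\log p$ of $p/2$ throughout the run. A chain started within $W+1$ of $p/2$ then stays within $2W$ of $p/2$. Before the last step, the expected distance between the copies is at most $p^{-5}$. Shifting $D\xi$ by $x$ costs at most $\mathbb E\min(1,|x|/D)\le2\sqrt{|x|}$ in total variation. This proves the claim for $f_i$.

It remains to couple this chain with the chain for $\Pi$. By (17), in the window of half-width $3W$,
$$
\sum_{j\ne i}V_j(h+\ell_0)\le p^{-10}V_i(h). \tag{18}
$$
For the slice kernel, we have
$$
\{\mathcal E_i\le h\}\subseteq\{\mathcal E\le h\}\subseteq\{\mathcal E_i\le h+2p^{-10}\}\cup\bigcup_{j\ne i}\{\mathcal E_j\le h+\ell_0\}.
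$$
So, except with probability $O(p^{-10})$, the two chains can draw the same point, and that point has $\mathcal E_j>h+\ell_0$ for all $j\neq i$. At such a point $|\mathcal E-\mathcal E_i|\le p^{-10}$. The next heights can then be made equal, except with probability $p^{-10}$.

For the line kernel, the sublevel sets are concentric balls. Thus (18) gives $\mathcal E_j\ge\mathcal E_i+\ell_0$ wherever $\mathcal E_i$ is in the window. There, $|\mathcal E-\mathcal E_i|\le p^{-10}$ and $2v_i\phi'=1+O(p^{-10})$. The variable $(s^+-s)/(2v_i)$ has hazard rate $2v_i\phi'$. When $|r-p/2|\le2W$, its law is therefore within $O(p^{-10})$ of $\mathrm{Exp}(1)$.

In both cases the coupling fails with probability $O(p^{-10})$ per step, which completes the proof. $\square$

### 8.2. Proof of part (a)

For the slice kernel, Proposition 2(b) and Theorem 4 place the final height of the cycles in the interval (6), with probability $1-o(1)$.

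For the line kernel, Lemma 12 bounds the relative error of each leg by
$$
O\big(\ell^3(n_*^{-1/2}+T_*^{-1})\big)=O(\ell^3p^{-0.265})=o(\lambda).
$$
By induction, Lemma 11 applies and keeps the initial energy of every leg below $8B\le p\ell$. So the final energy of the cycles lies in (6) with probability $1-o(1)$.

We now locate this interval. By minimality and (12),
$$
F(h_\pm)\le F_*+8\lambda B=F_*+8p^{0.74}\log p .
$$
By (14), $e^{-F_*}\ge Zg(p/2)/2$ and
$$
e^{-F(h)}\le dZ\big[g(h+\log d-e_1)+e^{-p^{3/4}}g(p/2)\big].
$$
Together with (15), these bounds give $|h_\pm-e_1-p/2|=O(p^{0.87}\sqrt{\log p})$. Since $Q_*=O(p^{0.8})$, the interval (6) lies within $W=p^{0.872}$ of $e_1+p/2$.

For $i=1$, the left side of (17) is at most $e^{-p^{3/4}}g(p/2)$. Its right side is at least $\frac12p^{-30}e^{-18p^{0.744}}g(p/2)$. So Lemma 13 applies. The result follows because $\|f_1-\Pi\|_{\rm tv}\to0$. $\square$

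### 8.3. Proof of part (b)

Up to a common constant, $e_i=\frac12\log\det\Sigma_i-\log w_i$. Hence $|e_i-e_j|\ge bp/3$ for $i\ne j$. Put $W=p/(\log p)^{1/8}$, and let $I_i$ be the interval of half-width $W$ around $e_i+p/2$. These intervals are disjoint. Condition (17) holds for every $i$: by (15), its left side is at most $e^{-cp}g(p/2)$ for some $c>0$, and its right side is at least $e^{-o(p)}g(p/2)$.

Let $\tilde g$ be the probability density proportional to $g^{1/M}$. It is a Gamma density with mean $p/2+M$ and variance $pM/2+M^2=o(W^2)$. By (14), some constant multiple $\tilde\rho$ of $\rho_M$ satisfies
$$
\max_iw_i^{1/M}\tilde g(h-e_i)\le\tilde\rho(h)\le d^{2/M}\sum_iw_i^{1/M}\tilde g(h+\log d-e_i).
$$
Integrate the lower bound over each $I_i$ and the upper bound over the whole line. This gives
$$
\rho_M(I_i)=\frac{w_i^{1/M}}{\sum_jw_j^{1/M}}+o(1). \tag{19}
$$

For the slice kernel, apply Theorem 3 with $B=(a+3)p$ and $\eta=1/\log p$. The condition on $K$ holds because $B/M=O(\sqrt{\log p})$. The coupling in Section 6 shows that the law of the final height is within $o(1)$ of $\rho_M$. Then (19) and Lemma 13 give the result.

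For the line kernel, $S$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. Let $Q_k$ and $Q_k'$ be the sizes of the hot and cold legs. The recursion
$$
h_1=\mathcal E(\theta^{(0)})+Q_1,\qquad h_{k+1}=S^{-1}\big(S(h_k)-Q'_k\big)+Q_{k+1}
$$
is the height chain of Theorem 3.

Put $\delta=p^{0.74}$. With probability $1-o(1)$, all the sizes lie in $(\delta,p\log p)$. On this event, let $h_k^\pm$ be the same recursion driven by $(Q_k\pm\delta,\,Q'_k\mp\delta)$. Each shifted sequence is within $2K\delta/M=o(1)$ of the original one in total variation. So the laws of $h_K^+$ and $h_K^-$ are both within $o(1)$ of $\rho_M$. Also, by (11), $\max_kh_k^+\le p\ell$ with probability $1-o(1)$.

Lemma 12 bounds the error of each leg by $\delta$. By induction and monotonicity, with probability $1-o(1)$ the energy after the $k$-th hot leg lies in $[h_k^-,h_k^+]$ for every $k\le K$. The distribution function of the final energy is therefore uniformly within $o(1)$ of that of $\rho_M$. Again (19) and Lemma 13 give the result.

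Finally, the line kernel preserves rotation invariance about $\mu$, and a rotation invariant law is determined by the law of its radius. This proves the last assertion of the theorem. $\square$

## Appendix A. PROOF OF PROPOSITION 2

The inequality in H1 is automatic for $h\le B$, so we check it only for $h\ge B$.

**(a)** By (3), the slice at height $h$ contains the ball of squared radius $2h/a$ around $\theta_\star$, and lies in the ball of squared radius $a(h+ap)$. For $h\ge B=2ap$,
$$
S(h)-S(B)\le\frac p2\log\frac{a^2h}B\le\frac p2(1+2\log a)\frac hB\le\frac h2 .
$$

The slice at height $8B$ lies in a ball of radius $r_0=a\sqrt{17p}$, on which $|\nabla\mathcal E|\le ar_0$. So for $h\le h'\le8B$, the slice at height $h'$ contains the $(h'-h)/(ar_0)$-neighborhood of the slice at height $h$.

Let $r(h)$ be the radius of a ball of volume $V(h)$. The Brunn–Minkowski inequality gives $r(h')-r(h)\ge(h'-h)/(ar_0)$. Therefore
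$$
S(h')-S(h)=p\log\frac{r(h')}{r(h)}\ge\frac{p\,(h'-h)}{ar_0^2}=\frac{h'-h}{17a^3}.
$$

**(b)** The energy is real analytic and nonconstant, so $V$ is continuous. In the notation of Section 8, $V_i(h)=c_p\sqrt{\det\Sigma_i}\,(h-e_i)_+^{p/2}$ and $0\le\min_ie_i\le\log d$. For $h\ge B\ge(a+3)p$, (14) gives
$$
S(h)-S(B)\le\log d+\frac{ap}2+\frac p2\log\frac{h+\log d}{B-\log d}
\le p+\frac{ap}2+\frac p2\log\frac{2h}B\le\frac h2 .
$$

Each $\log V_i$ has derivative at least $p/(16B)$ on $(e_i,8B]$. If $h+\log d\le h'\le8B$, then (14) gives
$$
S(h')-S(h)\ge\frac p{16B}(h'-h-\log d)-\log d .
$$
This implies H2. The case $h'<h+\log d$ is immediate. $\square$

## Appendix B. PROOF OF LEMMA 12

All events asserted below hold except with probability smaller than any power of $1/p$.

**Cold legs.** Up to a constant, $S=\frac p2\log s$. By (16), the successive drops of $S$ are independent copies of
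$$
D=-\tfrac p2\log\big(1-(1-U^2)Y\big).
$$
We have $\mathbb ED=\frac13+O(1/p)$ and $\mathbb Ee^{D/2}\le\mathbb E(1-Y)^{-p/4}=O(1)$. Bernstein's inequality gives the claim.

**Hot legs.** Write $T=T_*$. By Bernstein's inequality and a union bound, we may assume that:

- $\xi_j\le\ell$ and $pY_j\le\ell$ at every step;
- $\big|\sum_j(U_j^2\xi_j-\frac13)\big|\le\ell\sqrt n$;
- the sum of $U_j^2\xi_j$ over any $m\ge\ell^2$ consecutive steps is at least $m/4$.

The energy is then $O(p\ell^2)$ throughout the leg.

Let $\tilde s_j=s_j+U_j^2(s_j^+-s_j)$. Write the energy increment as $TU_j^2\xi_j+a_j-b_j$, where
$$
a_j=\phi(\tilde s_j)-\phi(s_j)-TU_j^2\xi_j,\qquad b_j=\phi(\tilde s_j)-\phi(s_{j+1}).
$$
Concavity of $\phi$, the bound $\sup\phi'/\inf\phi'\le e^a$, and (16) give
$$
0\le b_j\le\phi'(0)Y_js_j=O(\ell^3),\qquad
0\le a_j\le T\xi_j\Big(\frac{\phi'(s_j)}{\phi'(s_j^+)}-1\Big)\le CT\ell\log\frac{\phi'(s_j)}{\phi'(s_j^+)}.
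$$

Over any $m\ge\ell^2$ consecutive steps, the energy rises by at least $Tm/4-O(m\ell^3)>T\ell$. Since $\phi(s_j^+)-\phi(s_j)\le T\ell$, each point belongs to $O(\ell^2)$ of the intervals $[s_j,s_j^+]$. The function $\log\phi'$ is monotone with total variation at most $a$. Hence $\sum_ja_j=O(T\ell^3)$.

Adding the three contributions, and using $|Tn/3-Q|\le T$, gives the claim. $\square$

## Appendix C. PROOF OF THEOREM 8

Constants depend only on $a$. The first calculation in Appendix A, done in dimension $2p$, gives H1 for $H$ with $B=4ap$. We verify (C) and (H) inductively, and then apply Lemma 11.

Put $I_k(h)=\int(h-\mathcal E)_+^k\,d\theta$ and $I_0(h)=\operatorname{vol}\{\mathcal E\le h\}$. The volume of $\{H\le h\}$ is a constant multiple of $I_{p/2}(h)$. Under $R$, the position has density proportional to $(h-\mathcal E)_+^{p/2-1}$. The kinetic energy $J=|u|^2/2$ therefore has mean
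$$
\mathbb EJ=\frac{I_{p/2}(h)}{I_{p/2-1}(h)}=\frac p{2S'(h)}. \tag{20}
$$

**Range of energies.** By Lemma 11, each cold leg starts at an energy between $\min(p/4,h_-)$ and $8B$. At such an energy, $S\ge S(B)-O(p)$, by (3) and (12). By (3) we also have $S(h)\le S(B)+\frac p2\log(C_1h/p)$ for $h\le B$. So there is $c_0>0$ such that the energy stays above $2c_0p$ as long as the leg has lowered $S$ by at most $2Q_1$.

**Regularity of $S$.** Let $h\in[c_0p,8B]$ and $k\in\{p/2-1,\,p/2\}$. By Hölder's inequality and (3),
$$
\frac1h\le\frac{I_{k-1}(h)}{I_k(h)}\le\Big(\frac{I_0(h)}{I_k(h)}\Big)^{1/k}\le\frac2h\Big(\frac{I_0(h)}{I_0(h/2)}\Big)^{1/k}=O(1/p).
$$
Thus $S'$ and $|S''|$ are bounded on this range.

**Cold legs.** A friction step lowers $H$ by $(1-e^{-2\gamma/p})J$. It therefore lowers $S$ by
$$
2\gamma JS'(h)/p+O(\gamma^2).
$$
This drop is $O(\gamma)$, and by (20) its conditional mean is $\gamma+O(\gamma^2)$. Over a leg of size $Q$, the total bias is $O(\gamma Q)\le\epsilon Q/2$ when $C$ is large. Stop the leg if the drop exceeds $2Q_1$, and apply the maximal Azuma inequality. It follows that (C) fails with probability at most $2e^{-c\lambda^2Q}$.

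**Hot legs.** A hot leg changes $H$ by $\sqrt{2Q/p}\,\langle u,\zeta\rangle+Q|\zeta|^2/p$. Since $|u|^2$ and $Q$ are $O(p)$, Gaussian and chi-square tail bounds show that (H) fails with probability at most $4e^{-c\lambda^2Q}$.

The $Q_k$ are distinct integers, all at least $Q_*$. For $C$ large, the failure probabilities therefore sum to at most $\eta$. Lemma 11 then gives (6). The number of applications of $R$ is $\sum_kQ_k/\gamma=O(p/\lambda^2)$. $\square$

## Appendix D. PROOFS OF THE LOWER BOUNDS

**Proof of Proposition 9.** Put $t=|\theta|^2/p$ and $t_0=v\log v/(v-1)\in(1,v)$. Let $\Pi_\beta\propto\Pi^\beta$. Under $\Pi_\beta$, the log-density of $\log t$ is, up to a constant,
$$
\frac p2\Big[\log t-\beta\min(t,\;t/v+\log v)+\beta\,o(1)\Big],
$$
where the $o(1)$ term is uniform in $t$ and $\beta$.

Let $\beta_0=\sqrt v/t_0$, and consider the shell $t_0\le t\le(1+\varepsilon)t_0$. If $\beta\ge\beta_0$, dividing $t$ by $\sqrt v$ raises the bracket by at least
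$$
(\beta/\beta_0)\big(\sqrt v-1-\log\sqrt v-O(\varepsilon)-o(1)\big).
$$
If $\beta\le\beta_0$, multiplying $t$ by $\sqrt v$ raises it by at least
$$
\log\sqrt v-1+1/\sqrt v-O(\varepsilon)-o(1).
$$
For a small fixed $\varepsilon$, both gains are bounded away from zero. So the shell has exponentially small probability, uniformly in $\beta$.

With either kernel and at any temperature, one step shrinks $t$ by a factor $1+\varepsilon$ with exponentially small probability. The stationary flow from $A^c$ to $A$ is therefore at most $e^{-c_1p}$ for all $\beta$. By reversibility, the same is true of the flow from $A$ to $A^c$. Also $\Pi(A)\Pi(A^c)\ge e^{-o(p)}$.

For (a), use as a test function the number of replicas in $A$ for PT, and $\mathbf 1_A(\theta)$ for ST. Swaps and temperature moves do not change it. Its variance is at least $e^{-o(p)}$, and its Dirichlet form is at most $e^{-c_1p+o(p)}$. This proves (a).

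For (b), the flow bound and a union bound give the claim at constant temperature $1$. For both kernels, when the same random variables are used, the new radius is nondecreasing in the old radius and in $T$. Comparison with the chain at temperature $1$ proves (b). $\square$

**Proof of Proposition 10.** If $\log L>B/8$, the bound on $\Pi(A)$ exceeds one and we can take $A=\Theta$. Otherwise put
$$
g_0=\frac B4,\qquad g_1=g_0\Big(1+\frac1{2\log L}\Big),\qquad \alpha=e^{-(g_0+g_1)/2}.
$$
For $g\in\{g_0,g_1\}$, consider the energy
$$
\mathcal E(\theta)=L^{-2}\theta_1+g\,\mathbf 1\{\theta_1>\alpha\}.
$$
Both energies satisfy H1 and are at most $B$. Call a state high if $\theta_1>\alpha$, and low otherwise. The low set under $g_0$, and the high set under $g_1$, each have target probability at most
$$
3e^{-(g_1-g_0)/2}=3e^{-B/(16\log L)}.
$$

Fix the schedule, and call step $j$ hot if $T_j\ge g_0/(2\log L)$. Hot steps have $T_j\ge1$. Except with probability $L^{-2}$ per step, the chain follows these rules.

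- At a step that is not hot, a low state stays low. A high state moves according to a law that does not depend on $g$.
- At a hot step, a high state is redrawn uniformly on $\Theta$. A low state is redrawn uniformly on $\Theta$ with probability $e^{-g/T_j}$, and otherwise stays low.

Under these rules, let $q_k$ be the probability of being high just before the $k$-th hot step, with one further term for the end of the run. Then
$$
q_{k+1}=b_k\big(q_k+a_k(1-q_k)\big).
$$
Here $a_k$ is the redraw probability of a low state, and neither $b_k$ nor $q_1$ depends on $g$.

Use primes for the quantities under $g_1$. At a hot step $(g_1-g_0)/T_j\le1$, so $a_k'\ge a_k/e$. The map $(q,a)\mapsto q+a(1-q)$ is increasing in both arguments on $[0,1]^2$. Induction therefore gives $q_k'\ge q_k/e$ for every $k$. The inequality between the final probabilities is preserved when we average over a random schedule.

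Hence either the chain for $g_0$ ends low with probability at least $1/4$, or the chain for $g_1$ ends high with probability at least $3/(4e)>1/4$. Subtracting the total error $1/L\le1/20$ completes the proof. $\square$
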